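\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\title{Precision thresholds for the nested Dirichlet process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\def\ep{\varepsilon}
\def\ka{\kappa}
\def\la{\lambda}
\def\de{\delta}
\def\si{\sigma}
\def\vpi{\varpi}
\def\vrho{\varrho}
\def\ol{\overline}
\def\wh{\widehat}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}

\begin{document}

\maketitle

\begin{abstract}
We consider $M$ rows of length $N$ from a row exchangeable array, with each
entry rounded to one of $L$ cells, and ask whether the posterior of the nested
Dirichlet process learns the law of the array. For fixed $N \ge 2$, we prove
that it is consistent for all populations whose densities are bounded above and
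below if and only if $L = o(M/\log M)$. At finer precisions, outside of certain
critical windows and including exact observation, the posterior concludes that
all rows have the same distribution, whatever the truth may be. It does so
either by forming one giant cluster or by forming clusters of logarithmic size.
The change between the two occurs at order $M \log\log M/\log M$, with explicit
sharp constants. For long rows, consistency is not monotone in the precision,
and exact observations have a threshold at $N = \log_4 M$. For fixed $N$,
setting the row concentration equal to $L$ extends consistency to $L = o(M)$,
and no choice of concentrations extends it further.

\bigskip

\noindent{\bf AMS subject classifications:} Primary 62G20;
secondary 60G57, 62F15, 60C05

\smallskip

\noindent{\bf Keywords and phrases:} exchangeability, nested Dirichlet process,
posterior consistency, rounding, random partitions
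\end{abstract}

\section{Introduction}\label{S:intro}

\subsection{Motivation and main objective}

Suppose that $M$ agents are drawn from a population and that we record $N$
actions of each. Agent $i$ has a distribution $\mu_i$, and its actions
$\xi_{i1}, \xi_{i2}, \ldots$ are independent samples from $\mu_i$. The $\mu_i$
are themselves independent samples from a measure $\vpi$, which describes the
population. We wish to forecast the next actions of these agents, and the
actions of a new one.

The nested Dirichlet process (NDP) of Rodr\'iguez, Dunson, and Gelfand
\cite{RDG} is the prior $\vpi \sim \cD(\ka\cD(\ep\vrho))$. Donald and Swanson
\cite{DS}, extending work of Liu \cite{Liu}, showed how to compute its posterior
by sequential imputation. Their method requires discrete observations. They
regard this as harmless, since every measurement is rounded. Yet in their final
example, which has 500 possible scores, changing one player's only score from 38
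to 39 is accompanied by a fall in that player's forecast from 71 to 43. They
trace this to an accidental tie with another player.

This raises the question of when the posterior, once computed, can be believed.
Our objective is to answer it in terms of the number $L$ of cells to which the
data are rounded.

Fix $N \ge 2$ and let $M$ and $L$ tend to infinity. Our first main result,
Theorem \ref{T:iff}, says that the posterior is consistent for every population
with densities bounded above and below if and only if
\[
  L = o(M/\log M).
\]
Our second, Theorem \ref{T:phases}, describes the failure. Let $\ol\mu$ be the
distribution of one action of a random agent. We say that the posterior
\emph{collapses} if it concentrates on the hypothesis that every agent has
distribution $\ol\mu$. The forecast for an agent then ignores that agent's own
record. Put $L_* = (N - 1) M \log\log M/\log M$. In the favorable case that the
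base measure $\vrho$ equals $\ol\mu$, the picture is as follows, for any fixed
$\eta > 0$.

\begin{center}
\begin{tabular}{|l|l|l|}
  \hline
  \textbf{Precision} & \textbf{Typical cluster size} & \textbf{Posterior}\\
  \hline
  $L \ll M/\log M$ & & consistent\\ \hline
  $M/\log M \ll L \le (1 - \eta) L_*$ & $(1 - o(1)) M$ & collapses\\ \hline
  $(1 + \eta) L_* \le L \ll M$ & $(1 + o(1)) \log M/(N - 1)$ & collapses\\
  \hline
  $L \gg M$, or exact data & $(\log M)^{1 + o(1)}$ & collapses\\ \hline
\end{tabular}
\end{center}

We also treat long rows. If $N \to \infty$ and $N \ge (1 + \eta) \log_4 M$, then
the posterior is consistent at coarse precisions, collapses in an intermediate
range, and is consistent again at very fine precisions (Theorem \ref{T:long}).
Finally, Theorem \ref{T:tune} determines how far the failure can be postponed by
tuning $\ka$ and $\ep$.

We do not identify the limit of the posterior when $L$ is exactly of order
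$M/\log M$ or $M$, although Theorem \ref{T:iff} covers both cases. Nor do we
identify it in a window of order $L_*$, possible only when $\vrho \ne \ol\mu$,
in which we show that large and small clusters coexist.

\subsection{The role of ties}

A sample from a Dirichlet process repeats itself, so the model regards every
new value within a cluster as a surprise. A cluster holding all the agents
occupies about $L$ cells, and pays about $\log M$ in log likelihood for each.
This is $L \log M/M$ per agent. Separating the true types gains only a constant
per agent. Once $L \gg M/\log M$, the model cannot afford a second large cluster.

The alternative is to use many small clusters. An agent who joins a cluster of
size $m$ through one tie brings $N - 1$ new values, each costing about $\log m$.
Opening a cluster costs about $\log M$. The cost per agent is therefore
\[
  (N - 1) \log m + \frac{\log M}{m}.
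\]
The minimum is attained at $m = \log M/(N - 1)$ and is about
$(N - 1) \log\log M$. Comparing the two costs gives $L_*$.

This comparison does not say who is clustered with whom. Similar agents tie more
often, so clusters built from ties might be expected to sort the agents by type.
The main difficulty is to show that they do not. Sorting affects the log
likelihood only at order $M$, which is below the leading term. We handle it by
comparing the posterior with a random forest on the agents. Any way of dividing
that forest in two produces an almost harmonic function on the cells, and we
show that such a function is almost constant.

\subsection{Other related work}

The best known defect of the NDP is the degeneracy found by Camerlenghi, Dunson,
Lijoi, Pr\"unster, and Rodr\'iguez \cite{CDLPR}. With a nonatomic base measure,
two samples that share one exact value are forced to have the same distribution.
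This led to alternatives such as the common atoms model \cite{Denti}. The
collapse studied here is a different effect, since it occurs even when the data
contain no ties. For such data, Petrone and Raftery \cite{PR} observed that
products of Dirichlet processes favor balanced partitions and more groups. The
weights that we use for exact data are of the kind they considered.

Inconsistency of discrete nonparametric priors under continuous data has a long
history; see \cite{DF, JLL} and, for a recent example, \cite{Linero}. For
Dirichlet process mixtures with a fixed kernel, the posterior clustering is
studied in \cite{MH, Ascolani}. There, data from a finite mixture produce a
logarithmic number of clusters \cite{Ascolani}. We are not aware of earlier work
that locates a precision threshold for the NDP.

Two of our tools are borrowed. Passing from prior bounds to posterior bounds
through the marginal likelihood is the method of Schwartz \cite{Schwartz}; see
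also \cite{GvdV}. The proof of Theorem \ref{T:tune}(b) is an
information-percolation argument, in the spirit of \cite{AB}.

\subsection{Outline of paper}

Section \ref{S:back} fixes notation and writes the posterior as a sum over
partitions and permutations. Section \ref{S:est} develops the estimates for this
sum, including the forest comparison. The main results are stated in Section
\ref{S:results} and proved in the rest of Section \ref{S:main}. Section
\ref{S:examples} gives two examples.

\section{Notation and background}\label{S:back}

\subsection{General notation}

The state space is $[0, 1]$ and the base measure $\vrho$ is Lebesgue measure. We
divide $[0, 1]$ into $L$ intervals of equal length, called \emph{cells}. By a
change of variables, this covers any nonatomic base measure on the line with
cells of equal prior probability. We observe the cell $Y_{ij}$ containing
$\xi_{ij}$, for $i \le M$ and $j \le N$. The pair $(i, j)$ is a \emph{slot} in
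row $i$, and $T = MN$ is the number of slots. Functions are evaluated at a cell
by using its midpoint. A set $A$ of cells is identified with its union, and
$|A|$ is its Lebesgue measure. We write $L = \infty$ for exact observation.

All limits are taken as $M \to \infty$, with $L \to \infty$, and with $N \ge 2$
either fixed or tending to infinity. The concentrations $\ka$ and $\ep$ are
fixed unless we say otherwise. The symbols $c$ and $C$ denote positive
constants, $\#I$ is the cardinality of $I$, and
$(z)_n = z(z + 1) \cdots (z + n - 1)$. We put
\[
  \la = \frac{L \log T}{T}, \qquad \Lambda = (N - 1) \log\log M.
\]

The data come from a fixed population $\vpi_0$. We always assume that $\vpi_0$
is \emph{regular}, meaning that for some $b$, $\vpi_0$-almost every $\mu$ has a
density with values in $[1/b, b]$. Write $\vpi^{(n)} = \int \mu^n \,
\vpi(d\mu)$, $P_0 = \vpi_0^{(N)}$, and $\ol\mu = \vpi_0^{(1)}$.

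Let $P$ be the joint law of all variables under the NDP. Let $Q$ be the law
obtained by drawing $Y$ from the true population and then drawing the remaining
variables from the NDP posterior. Asymptotic statements about random quantities
hold in $Q$-probability, and spaces of measures carry the weak topology. For
fixed $N$, the posterior is \emph{consistent} if $\vpi^{(N)} \to P_0$, which is
all that the data can identify. For $N \to \infty$, it is consistent if
$\vpi \to \vpi_0$. It \emph{collapses} if
\[
  \vpi \to \de_{\ol\mu} \quad \text{and} \quad \mu_1 \to \ol\mu.
\]
Collapse contradicts consistency unless $\vpi_0$ is a point mass.

\subsection{Clusters and tables}\label{S:config}

We recall a standard description of the model \cite{Ferguson, Pitman}. Under
$P$, equality of the $\mu_i$ defines a partition $\pi$ of the rows into
\emph{clusters}, which has the Ewens distribution with parameter $\ka$. Within
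each cluster, equal values of $\xi_{ij}$ form \emph{tables}. Give each table a
uniformly random cyclic order. The result is a permutation $\si$ of the slots.
Given $\pi$, its restrictions to the clusters are independent Ewens permutations
with parameter $\ep$. The values at the tables are independent and uniform.

Given the data, a \emph{configuration} on a set $I$ of rows is a pair
$(\pi, \si)$, where $\pi$ is a partition of $I$ and $\si$ is a permutation of
the slots of $I$ that preserves clusters and cells. Let $t(\si)$ be the number
of tables, that is, cycles of $\si$. The \emph{weight} of the configuration is
\begin{equation}\label{weight}
  a^{t(\si)} \prod_{C \in \pi} w(\#C), \qquad \text{where} \quad
  a = \frac{\ep}{L}, \quad w(m) = \frac{\ka (m - 1)!}{(\ep)_{Nm}}.
\end{equation}
Dividing the weight by $(\ka)_{\#I}$ gives the joint $P$-probability of the
configuration and the data in $I$. These laws are consistent under deletion of
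rows, where $\si$ is restricted by skipping the deleted slots.

Let $Z_I$ be the total weight on $I$, and let $Z$ be the total weight on all $M$
rows. If $I$ and $J$ are disjoint, then
\begin{equation}\label{supermult}
  Z_{I \cup J} \ge Z_I Z_J.
\end{equation}
After summing over $\si$, a cluster $C$ of $m$ rows, with $n_x$ slots in cell
$x$, has weight $\ka (m - 1)! \, \ell(C)$, where
\begin{equation}\label{ell}
  \ell(C) = \frac{\prod_x (a)_{n_x}}{(\ep)_{Nm}}.
\end{equation}

The \emph{graph of} $\si$ is the bipartite multigraph on rows and tables with
one edge for each slot. We call $\si$ a \emph{forest} if this graph has no
circuit. Every cluster is a union of components of the graph. A forest on $n$
rows with $r$ components has $(N - 1) n + r$ tables.

If no two slots share a cell, the posterior of $\pi$ is proportional to
$\prod w(\#C)$. The same holds for exact data without ties. Since ties are
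absent with probability tending to one when $L = T^3$, every statement about
$\pi$ for $L = T^3$ also holds for $L = \infty$. We may therefore take $L$ finite
in the proofs.

For a Lipschitz function $h$ on $[0, 1]$, define
\[
  H_i = \frac1N \sum_{j = 1}^N h(Y_{ij}) - \ol\mu(h).
\]
By the law of large numbers, $\sum_i H_i = o(M)$.

\begin{lemma}\label{L:collapse}
  Suppose that $\#\pi = o(M)$ and that
  $\sum_{C \in \pi} |\sum_{i \in C} H_i| = o(M)$ for every Lipschitz $h$. Then
  the posterior collapses.
\end{lemma}

\begin{proof}
  Given $\pi$ and the exact values, the distribution shared by a cluster $C$ is
  a Dirichlet process whose parameter is $\ep\vrho$ plus a unit mass at each
  value in $C$. Hence, for $i \in C$,
  \begin{equation}\label{reading}
    E\bigg[\Big|\mu_i(h) - \ol\mu(h) - \frac1{\#C} \sum_{i' \in C} H_{i'}\Big|
      \;\bigg|\; \pi, Y\bigg]
      = O\bigg(\frac1{\sqrt{N \#C}} + \frac1L\bigg).
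  \end{equation}
  Since $\sum_C \sqrt{\#C} \le \sqrt{M \#\pi}$, we obtain
  $M^{-1} \sum_i |\mu_i(h) - \ol\mu(h)| \to 0$. The rows are exchangeable under
  $Q$, so $\mu_1 \to \ol\mu$. Given the $\mu_i$, the measure $\vpi$ has law
  $\cD(\ka\cD(\ep\vrho) + \sum_i \de_{\mu_i})$. It therefore has the same limit
  as the empirical measure of the $\mu_i$, which is $\de_{\ol\mu}$.
\end{proof}

\section{Estimates for the posterior}\label{S:est}

\subsection{Properties of the data}

For sets of cells $U$ and $W$, let $p(U, W)$ be the fraction of triples
$(i, j, j')$, $j \ne j'$, for which $Y_{ij} \in U$ and $Y_{ij'} \in W$. Call a
set of rows \emph{small} if it has at most $M e^{-\sqrt{\log T}}$ members, and
\emph{large} otherwise. Put
\[
  \gamma = \frac{4 \log\log T}{\sqrt{\log T}}, \qquad
  K = \lceil (\log\log M)^2 \rceil.
\]

\begin{lemma}\label{L:data}
  The following hold with probability tending to one.
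  \begin{enumerate}
    \item[(i)] If $L = o(T)$, then uniformly in $U$ and $W$,
      \[
        b^{-2} |U| |W| - o(1) \le p(U, W) \le b^2 |U| |W| + o(1).
      \]
      If also $N$ is fixed, then the fraction of rows lying entirely in $U$ is
      $P_0(U^N) + o(1)$, uniformly in $U$.
    \item[(ii)] If $L \ge T/\log^2 T$, then every small set of $m$ rows occupies
      at least $(N - 1 - \gamma N) m$ cells.
    \item[(iii)] If $L \ge T/\log^2 T$ and $N$ is fixed, then no cell holds more
      than $\log^3 M$ slots. Moreover, for every cell-preserving $\si$ on any
      set of rows, at most $2M/K$ components of its graph contain a circuit.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Given the true row distributions, the slots are independent, and changing one
  changes $p(U, W)$ by at most $2/T$. The bounded differences inequality and a
  union bound over $4^L = e^{o(T)}$ pairs give the first part of (i). The second
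  follows in the same way from the independence of the rows.

  For (ii), fix $m$ rows and reveal their $n = Nm$ slots in order. Each repeats
  an earlier cell with conditional probability at most
  $q = b (m/M) \log^2 T$, which is less than one for a small set. The
  probability that some set of $m$ rows has at least $m + \gamma n$ repeats is
  at most
  \[
    (eM/m)^m \, 2^n q^{m + \gamma n}
      \le (2eb \log^2 T)^n (m/M)^{\gamma n}
      \le (2eb/\log^2 T)^n.
  \]
  The sum over $m$ tends to zero.

  The first part of (iii) is a Chernoff bound. For the second, consider the
  bipartite multigraph on rows and cells with one edge for each slot. Its
  expected number of circuits through $j$ rows is at most $(N^2 b^2 M/L)^j$.
  Hence it has at most $M^{o(1)}$ circuits through $K$ or fewer rows. A circuit
  in the graph of $\si$ maps to a closed trail in this multigraph, and the trail
  contains a circuit. Different components give circuits with disjoint sets of
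  rows, and at most $M/K$ of these have more than $K$ rows.
\end{proof}

By (i), a set of cells of measure $o(1)$ holds $o(T)$ slots.

\subsection{Lower bounds on the weights}

\begin{lemma}\label{L:one}
  Suppose $L = o(T)$. Allow $\ep$ to depend on $M$, with $\ep = o(T)$. If a
  cluster $C$ occupies $v$ cells and $\nu$ is any distribution on the cells, then
  \[
    \ell(C) \ge e^{-o(T)} (1 + L/\ep)^{-v}
      \prod_{i \in C} \prod_{j = 1}^N \nu(Y_{ij}),
  \]
  uniformly in $C$, $\nu$, and the data.
\end{lemma}

\begin{proof}
  Let $n = N \#C$. Since $(a)_j \ge a \, j!/j$ for $j \ge 1$,
  \[
    \ell(C) \ge a^v \cdot \frac{\prod_x n_x!}{n!} \cdot
      \frac1{\prod_x (1 + n_x)} \cdot \frac{n!}{(\ep)_n}.
  \]
  The second factor is at least $\prod \nu(Y_{ij})$, because a multinomial
  probability is at most one. Also $\prod_x (1 + n_x) \le (1 + T/L)^L =
  e^{o(T)}$. Finally, $(\ep)_n/n! \le (1 - z)^{-\ep} z^{-n}$ for $0 < z < 1$.
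  Taking $z = n/(n + \ep)$ bounds this by $(e + eT/\ep)^\ep = e^{o(T)}$.
\end{proof}

For fixed $N$, Stirling's formula gives
\begin{equation}\label{stirling}
  \log w(m) = c_N m - (N - 1) m \log m + O(\log 2m),
\end{equation}
where $c_N = N - 1 - N \log N$.

\begin{lemma}\label{L:group}
  Let $N$ be fixed. Suppose $\si$ is defined on $n$ rows and has $r$ components,
  each with at most $s$ rows. For $1 \le k \le M$, the sum of $\prod w(\#C)$
  over all partitions into unions of components is at least
  \[
    k^r M^{-k} \exp\big\{
      c_N n - (N - 1) n \log(s + n/k) - O(k \log(1 + 2n/k))
    \big\}.
  \]
\end{lemma}

\begin{proof}
  Place the components independently and uniformly in $k$ boxes. There are $k^r$
  placements, and each partition arises from at most $k! \le M^k$ of them. The
  box containing a given row has expected size at most $s + n/k$. If the box
  sizes are $m_1, \ldots, m_k$, concavity gives
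  $E \sum m_j \log m_j \le n \log(s + n/k)$ and
  $\sum \log(1 + 2m_j) \le k \log(1 + 2n/k)$. Now apply \eqref{stirling} and
  Jensen's inequality.
\end{proof}

Taking $\si$ to be the identity and $k = \lceil n/\log M \rceil$, we find that
for any data and any set $I$ of $n$ rows,
\begin{equation}\label{noties}
  Z_I \ge \frac1M \bigg(\frac{cn}{(L \log M)^N}\bigg)^n.
\end{equation}

\subsection{An energy inequality}

Let $R$ be the ratio $P(Y = y)/Q(Y = y)$, evaluated at $y = Y$. For every
nonnegative random variable $F$,
\begin{equation}\label{transfer}
  E_Q[RF] = E_P[F].
\end{equation}
Since $Q(Y = y) \le (b/L)^T$, we also have
\begin{equation}\label{RZ}
  R \ge e^{-O(T)} (L^N/M)^M Z.
\end{equation}
Let $t_C$ be the number of tables in the cluster $C$. It is at least the number
of cells that $C$ occupies. Define the \emph{energy} of a configuration by
\[
  \cE = \sum_{C \in \pi} \big(\log M + t_C \log(N \#C)\big).
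\]

\begin{lemma}\label{L:energy}
  If $B_M \ge 0$ is nonrandom and $Q(R \ge e^{-B_M}) \to 1$, then
  $\cE \le (1 + o(1)) B_M + o(T)$.
\end{lemma}

\begin{proof}
  If $t$ is the number of cycles of an Ewens permutation of $n$ points and
  $z \ge 1$, then
  \[
    E z^t = \prod_{i = 0}^{n - 1} \bigg(1 + \frac{\ep(z - 1)}{\ep + i}\bigg)
      \le e^{O(z \log 2n)}.
  \]
  Fix $\eta, \de \in (0, 1)$. With $z = n^{1 - \eta}$, this is at most
  $C' e^{\de n}$, where $C' \ge 1$ does not depend on $n$. Conditioning on
  $\pi$, and then applying the same formula to $\#\pi$, gives
  \[
    E_P e^{(1 - \eta) \cE} \le e^{\de T} E_P (C' M^{1 - \eta})^{\#\pi}
      \le e^{\de T + o(T)}.
  \]
  By \eqref{transfer} and Markov's inequality,
  $(1 - \eta) \cE \le B_M + 2 \de T$ with probability tending to one.
\end{proof}

\subsection{Forests and linkings}\label{S:link}

In this subsection, $N$ is fixed and $T/\log^2 T \le L = o(M)$. We fix $h$, and
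we fix data that satisfy $\sum_i H_i = o(M)$ and the conclusions of Lemma
\ref{L:data}. We also fix a sequence $\de_M \to 0$ and consider a set $I$ of
$n \ge cM$ rows. All error terms are uniform in $I$ and in the configurations.

A \emph{linking} on $I$ is constructed in two steps. First, declare at most one
slot in each row to be a \emph{tail}. The other slots are \emph{heads}, and a
row with no tail is a \emph{root}. Second, choose a cell-preserving permutation
in which every table has exactly one head. If cell $x$ holds $h_x$ heads and
$t_x$ tails, then inserting the tails one at a time shows that the second step
has
\begin{equation}\label{countlink}
  \prod_x (h_x)_{t_x}
\end{equation}
outcomes.

A forest, with one root chosen in each component, determines a unique linking.
The tail of a row is the slot that leads toward the root. Linkings are easier to
count than forests, and the next two lemmas show that little is lost by using
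them. Let $\mathcal{L}$ be the set of linkings with at most $\de_M M$ roots, and
let $r(\phi)$ be the number of roots of $\phi \in \mathcal{L}$. Define
\begin{gather*}
  m_0 = \frac{\log M}{N - 1}, \qquad k_0 = \lceil n/m_0 \rceil,\\
  u(r) = a^{(N - 1) n + r} \, k_0^r \,
    \exp\{c_N n - (N - 1)(1 + \log m_0) n\}.
\end{gather*}

\begin{lemma}\label{L:lower}
  We have $Z_I \ge e^{-o(M)} \sum_{\phi \in \mathcal{L}} u(r(\phi))$.
\end{lemma}

\begin{proof}
  Given $\phi$, draw an arrow from each row that has a tail to the row
  containing the predecessor of that tail in its table. This directed graph has
  outdegrees at most one and indegrees at most $N$. Its components are those of
  the graph of the permutation. A component with $m$ rows and no root has
  $(N - 1) m$ tables, and so contains a circuit. By Lemma \ref{L:data}(iii),
  there are at most $2M/K$ such components.

  We can \emph{cut} an arrow by splitting the table just before the tail, and
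  declaring that slot to be the head of the new table. This gives a linking with
  one more root and leaves the other arrows unchanged. Cut one arrow on the
  directed cycle of each rootless component. Then repeatedly cut off a minimal
  subtree of descendants having at least $K$ rows. After at most $3M/K$ cuts in
  all, we reach a forest $\si'$ with $r' \le r(\phi) + 3M/K$ components, each
  with at most $NK$ rows.

  The linking $\phi$ can be recovered from $\si'$, its roots, the slots that
  were cut, and their former predecessors. There are $o(M)$ roots and cut slots,
  and each predecessor has at most $\log^3 M$ possible values. Since
  $K \gg \log\log M$, each $\si'$ arises from at most $e^{o(M)}$ linkings.

  Apply Lemma \ref{L:group} with $k = k_0$ and $s = NK = o(m_0)$. It shows that
  the configurations with permutation $\si'$ have total weight at least
  $e^{-o(M)} u(r')$. Since $a k_0 \ge c/\log M$, we have
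  $u(r') = (a k_0)^{r' - r(\phi)} u(r(\phi)) \ge e^{-o(M)} u(r(\phi))$.
\end{proof}

For one application, choose a root meeting each occupied cell, so that
$r \le L$, and let the first slot of every other row be its tail. Then
\eqref{countlink} is at least
$\prod t_x! \ge ((n - r)/(eL))^{n - r}$. Lemma \ref{L:lower} gives
\begin{equation}\label{treebound}
  Z_I \ge (M/L^N)^n \exp\{-\Lambda n - o(\Lambda M)\}.
\end{equation}

Next, let $\psi(z) = \log z + 1/z - 1$, which is nonnegative and vanishes only
at $z = 1$. Put $\Psi(\pi) = \sum_{C \in \pi} \#C \, \psi(\#C/m_0)$.

\begin{lemma}\label{L:upper}
  If $\si$ is a forest on $I$ with $r \le \de_M M$ components, then
  \[
    \sum_\pi e^{\Psi(\pi)/2} \, a^{t(\si)} \prod_{C \in \pi} w(\#C)
      \le e^{o(M)} u(r),
  \]
  where the sum is over partitions into unions of components.
\end{lemma}

\begin{proof}
  Consider partitions with $k \le r = o(M)$ clusters. By \eqref{stirling} and
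  the definition of $m_0$,
  \[
    M^{-k} \prod_{C \in \pi} w(\#C)
      = \exp\{c_N n - (N - 1)(1 + \log m_0) n - (N - 1) \Psi(\pi) + o(M)\}.
  \]
  The number of these partitions is at most
  $k^r/k! \le k_0^r \, e^{rk/k_0} M^{-k} e^{o(M)}$. Since
  $1/z \le 2\psi(z) + 2$, each of them satisfies
  \[
    rk/k_0 \le (r/n) \, k m_0 \le (r/n)(2\Psi(\pi) + 2n) = o(\Psi(\pi) + M).
  \]
  Combine these bounds, use $N - 1 \ge 1$, and sum over $k$.
\end{proof}

We now show that linkings do not sort the rows. Call a linking
\emph{$\eta$-biased} if some union $B$ of its components satisfies
$\sum_{i \in B} H_i \ge \eta M$.

\begin{lemma}\label{L:bias}
  Suppose $n \ge (1 - \de_M) M$, and let $\eta > 0$. There exists $c > 0$ such
  that, for large $M$ and every choice of tails with at most $\de_M M$ roots, at
  most a fraction $e^{-cM}$ of the linkings with these tails are $\eta$-biased.
\end{lemma}

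\begin{proof}
  We may assume every occupied cell has a head. Choose a linking with the given
  tails uniformly at random. Fix $B \subseteq I$. Let $h_x^B$ and $t_x^B$ count
  the heads and tails in cell $x$ that belong to rows of $B$. Put
  $d_x = h_x + t_x$, $d_x^B = h_x^B + t_x^B$, and $\beta_x = d_x^B/d_x$, with
  $\beta_x = 0$ for an empty cell. By \eqref{countlink}, the probability that $B$
  is a union of components is the product over occupied cells of
  \begin{align*}
    \frac{(h_x^B)_{t_x^B} (h_x - h_x^B)_{t_x - t_x^B}}{(h_x)_{t_x}}
      &\le d_x \binom{h_x}{h_x^B} \Big/ \binom{d_x}{d_x^B}\\
    &\le (d_x + 1)^2 \, \beta_x^{t_x^B} (1 - \beta_x)^{t_x - t_x^B} \,
      e^{-2(h_x^B - \beta_x h_x)^2/h_x}.
  \end{align*}
  In the second line, we used that a binomial distribution with $d_x$ trials
  gives mass at least $1/(d_x + 1)$ to its mode, and then Hoeffding's inequality.

  We have $\prod_x (d_x + 1) \le (1 + T/L)^L = e^{o(M)}$. This also bounds the
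  number of possible vectors $\beta$. For a given $\beta$, let $p_i$ be the
  value of $\beta$ at the tail of row $i$, with $p_i = 1/2$ for a root. Under
  $E_\beta$, let $B$ contain each row $i$ independently with probability $p_i$.
  Summing over $B$ and using the Cauchy--Schwarz inequality, the probability
  that the linking is $\eta$-biased is at most
  \begin{equation}\label{firstmoment}
    e^{o(M)} \max_{\beta \in [0, 1]^L} E_\beta\bigg[
      1_{\{\sum_{i \in B} H_i \ge \eta M\}}
      \exp\bigg\{-\frac2T \Big(\sum_x |h_x^B - \beta_x h_x|\Big)^2\bigg\}
    \bigg].
  \end{equation}

  To a head in row $i$ and cell $x$, assign the \emph{increment}
  $p_i - \beta_x$. The sum of the increments in cell $x$ is
  $e_x = E_\beta h_x^B - \beta_x h_x$. We claim that
  \begin{equation}\label{harmonic}
    \sum_x |e_x| = o(M) \quad \text{implies} \quad
    \sum_{i \in I} p_i H_i = o(M),
  \end{equation}
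  along any sequence of choices of $I$, the tails, and $\beta$.

  Granting this, there exists $\zeta > 0$ such that, for large $M$, every
  $\beta$ satisfies either $\sum p_i H_i \le \eta M/2$ or
  $\sum |e_x| \ge \zeta M$. In the first case, the indicator in
  \eqref{firstmoment} has expectation at most $e^{-cM}$, by Hoeffding's
  inequality. In the second,
  $\sum_x \operatorname{sign}(e_x) (h_x^B - \beta_x h_x)$ has mean at least
  $\zeta M$, and can be regrouped as a sum of independent bounded terms, one for
  each row. It exceeds $\zeta M/2$ except with probability $e^{-cM}$. In both
  cases, \eqref{firstmoment} is exponentially small.

  To prove \eqref{harmonic}, pass to a subsequence along which the empirical
  distribution of $\beta_1, \ldots, \beta_L$ converges. Let $\alpha$ and
  $\omega$ be the least and greatest points in the support of the limit. If
  $\alpha = \omega$, then Lemma \ref{L:data}(i) gives
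  $\sum |p_i - \alpha| = o(M)$, and we are done.

  Suppose $\alpha < \omega$, and fix $0 < \tau < (\omega - \alpha)/2$. Let $U$
  and $W$ consist of the $\lceil zL \rceil$ cells with the largest and smallest
  values of $\beta$, respectively. If $z > 0$ is small enough, then eventually
  $\beta \ge \omega - \tau$ on $U$ and $\beta \le \alpha + \tau$ on $W$. We may
  discard the roots, since they contribute $o(M)$ to every sum.

  A head in $U$ has a positive increment only if the tail of its row also lies
  in $U$. By Lemma \ref{L:data}(i), there are at most
  $(b^2 z^2 N^2 + o(1)) M$ such heads. All but $o(M)$ of them have increment at
  most $2\tau$, since $\beta \le \omega + \tau$ outside a set of measure $o(1)$.
  The increments in $U$ sum to $o(M)$. Therefore, the negative increments in $U$
  have total size at most $(2\tau b^2 z^2 N^2 + o(1)) M$. The same bound holds
  for the positive increments in $W$.

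  On the other hand, at least $(b^{-2} z^2 - o(1)) M$ rows meet both $U$ and
  $W$. If such a row has $p_i \le (\alpha + \omega)/2$, then its slot in $U$ is
  a head, with a negative increment of size at least
  $(\omega - \alpha)/2 - \tau$. Otherwise, its slot in $W$ is a head, with a
  positive increment of at least that size. Hence
  \[
    (\omega - \alpha)/2 - \tau \le 4 \tau b^4 N^2.
  \]
  Letting $\tau \to 0$ gives a contradiction.
\end{proof}

\section{Precision thresholds for the NDP}\label{S:main}

\subsection{The main results}\label{S:results}

\begin{thm}\label{T:iff}
  Let $N \ge 2$ be fixed. The posterior is consistent for every regular $\vpi_0$
  if and only if $L = o(M/\log M)$.
\end{thm}

To describe the posterior above this threshold, define
\[
  \theta_- = \inf_{|A| < 1} \frac{1 - P_0(A^N)}{1 - |A|}, \qquad
  \theta_+ = \sup_{|A| > 0} \frac{P_0(A^N)}{|A|},
\]
where $A$ ranges over Borel subsets of $[0, 1]$. Since
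$P_0(A^N) \le \ol\mu(A)$, we have $1/b \le \theta_- \le 1 \le \theta_+ \le b$.
If $\ol\mu = \vrho$, then $\theta_- = \theta_+ = 1$. Recall that
$L_* = \Lambda M/\log M$.

\begin{thm}\label{T:phases}
  Let $N \ge 2$ be fixed and let $\vpi_0$ be regular. Suppose that
  $L \log M/M \to \infty$ and $L/L_* \to \theta \in [0, \infty]$.
  \begin{enumerate}
    \item[(a)] If $\theta < \theta_-$, then one cluster contains all but $o(M)$
      rows, and the posterior collapses.
    \item[(b)] If $\theta_- < \theta < \theta_+$, then at least $cM$ rows lie in
      clusters of size $M^{1 - o(1)}$, and at least $cM$ rows lie in clusters of
      size $(\log M)^{1 + o(1)}$.
    \item[(c)] If $\theta > \theta_+$ and $L = o(M)$, then all but $o(M)$ rows
      lie in clusters of size $(1 + o(1)) \log M/(N - 1)$, and the posterior
      collapses.
    \item[(d)] If $L/M \to \infty$ or $L = \infty$, then all but $o(M)$ rows lie
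      in clusters of size $(\log M)^{1 + o(1)}$, and the posterior collapses.
  \end{enumerate}
  If $\ol\mu = \vrho$, then the posterior also collapses when $\theta = 1$.
\end{thm}

\begin{thm}\label{T:long}
  Let $N \to \infty$, let $\vpi_0$ be regular, and suppose that
  $(\log M)/N \to s \in [0, \infty]$.
  \begin{enumerate}
    \item[(a)] If $\la \to 0$, then the posterior is consistent.
    \item[(b)] If $\la \to \infty$ and $\la = o(\log(N + \log M))$, then one
      cluster contains all but $o(M)$ rows, and the posterior collapses.
    \item[(c)] If $s < \log 4$, and $L/(T \log T) \to \infty$ or $L = \infty$,
      then the posterior is consistent.
    \item[(d)] If $s > \log 4$ and $L = \infty$, then the posterior is
      inconsistent unless $\vpi_0$ is a point mass. If $s < \infty$ and
      $s/m + \log m$ has a unique minimizer $m_*$ among the positive integers,
      then $\vpi$ converges to the law of the average of $m_*$ independent
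      samples from $\vpi_0$. If $s = \infty$, then the posterior collapses.
  \end{enumerate}
\end{thm}

\begin{thm}\label{T:tune}
  Let $L$ be finite.
  \begin{enumerate}
    \item[(a)] Let $\ka$ be fixed and let $\ep$ depend on $M$. If $\ep = o(T)$
      and $L \log(2 + L/\ep) = o(T)$, then the posterior is consistent for every
      regular $\vpi_0$. In particular, this holds when $\ep = L = o(T)$.
    \item[(b)] Let $N$ be fixed and suppose $L/M$ does not tend to zero. Then
      there is a regular $\vpi_0$ for which the posterior is inconsistent,
      however $\ka$ and $\ep$ depend on $M$, and even if they are given priors.
  \end{enumerate}
\end{thm}

We prove Theorem \ref{T:tune} in Section \ref{S:tune}. Sections \ref{S:giant}
and \ref{S:small} treat the two kinds of collapse, and Section \ref{S:proofs}
completes the proofs of the other three theorems.

\subsection{Consistency and its limit}\label{S:tune}

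\begin{proof}[Proof of Theorem \ref{T:tune}(a)]
  We first show that $R \ge e^{-o(T)}$. Fix $\de > 0$. Since $L^1$ is separable,
  there is a measurable map $\mu \mapsto \mu'$, whose values are finitely many
  distributions with densities in $[1/b, b]$, such that
  $\int \|\mu - \mu'\|_1 \, d\vpi_0 \le \de$. Let $Q'$ be the law of $Y$ under
  the resulting finite mixture. The relative entropy of $\mu$ with respect to
  $\mu'$ is at most $b^2 \|\mu - \mu'\|_1$. So the true law of $Y$ has relative
  entropy at most $b^2 \de T$ with respect to $Q'$.

  Write $Q'(y)$ as a sum over assignments of rows to mixture components. An
  assignment with counts $m_j$ has probability at most $\prod m_j!/M!$. This is
  at most $M^{O(1)}$ times the $P$-probability of the partition it induces, and
  each partition arises from a bounded number of assignments. Lemma \ref{L:one}
  now gives $P(Y = y) \ge e^{-o(T)} Q'(y)$ for all $y$. It follows that
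  $E_Q (-\log R)^+ \le b^2 \de T + o(T)$. Since $\de$ was arbitrary,
  $R \ge e^{-o(T)}$.

  By \eqref{transfer}, every event of $P$-probability $e^{-cT}$ therefore has
  $Q$-probability $o(1)$. For fixed $N$, let $f$ be a Lipschitz function on
  $[0, 1]^N$. Hoeffding's inequality, applied given $\vpi$, shows that
  \[
    \Big|\vpi^{(N)}(f) - \frac1M \sum_i f(Y_{i1}, \ldots, Y_{iN})\Big| \ge \eta
  \]
  is such an event. This proves consistency. For $N \to \infty$, Hoeffding's
  inequality and a union bound over signs give
  \[
    P\Big(\sum_i |\mu_i(h) - \ol\mu(h) - H_i| \ge \eta M\Big)
      \le 2^M e^{-cT}.
  \]
  The same bound holds under $Q$ with the true row distributions in place of the
  $\mu_i$. Hence the empirical measure of the $\mu_i$ converges to $\vpi_0$, and
  so does $\vpi$.
\end{proof}

All our counterexamples come from one family. Let $\chi(x) = 2x - 1$. For
$0 < \de \le 1/2$, let $\vpi_\de$ give mass $1/2$ to each of the densities
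$1 + \de\chi$ and $1 - \de\chi$. This population is regular with $b = 2$, and
has $\ol\mu = \vrho$. The density of $P_0$ is within $2^N \de^2$ of one, and
\begin{equation}\label{truevar}
  \int \mu(\chi)^2 \, \vpi_\de(d\mu) = \de^2/9.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:tune}(b)]
  Pass to a subsequence along which $L \ge cM$. Take the population $\vpi_\de$,
  with $\eta = 2^N \de^2 < 1$ so small that $4 \eta N^2 M/L \le 1/2$. We can
  write $P_0 = (1 - \eta) \vrho^N + \eta P_1$, where $P_1$ has density at most 2
  and is invariant under reflecting all coordinates by $x \mapsto 1 - x$. Call a
  row \emph{marked} if it was drawn from $P_1$.

  Join each cell to its mirror image, and join cells that occur in a common
  marked row. Call the resulting connected sets \emph{islands}. Starting from a
  given mirror pair, the expected number of paths through $j$ distinct marked
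  rows is at most $(4 \eta N^2 M/L)^j$. So the island of a given cell has
  expected size at most 4, and the island of $Y_{11}$ has expected size at most
  $4N$.

  Reflect each island independently with probability $1/2$. This does not change
  the islands, and it preserves the probability of every row, marked or not. It
  therefore preserves the law of the data.

  Let $\wh P(x, y)$ be the posterior probability that the first two actions of a
  new agent fall in cells $x$ and $y$. It is equivariant under permutations of
  the cells. Since $\chi$ changes sign under reflection, pairs in different
  islands contribute nothing to
  $E_Q \sum_{x, y} \wh P(x, y) \chi(x) \chi(y)$.

  Since $\wh P$ is a mixture of product measures,
  $2\wh P(x, y) \le \wh P(x, x) + \wh P(y, y)$. Its marginal is at most $\vrho$
  plus the empirical distribution of the data, as one sees by conditioning on
  $\pi$, $\ka$, and $\ep$. Separating the islands with more than $k$ cells, we
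  obtain
  \[
    E_Q \sum_{x, y} \wh P(x, y) \chi(x) \chi(y)
      \le k \, E_Q \sum_x \wh P(x, x) + \frac{4 + 4N}{k}.
  \]
  If the posterior were consistent, the sum on the right would tend to zero,
  because $\vpi_\de^{(2)}$ gives no mass to the diagonal. The left side would
  tend to $\de^2/9$, by \eqref{truevar}. For large $k$, this is a contradiction.
\end{proof}

\subsection{A single cluster}\label{S:giant}

Let $A_C$ be the set of cells occupied by the cluster $C$. Let $g$ be the
fraction of rows in large clusters, and put
\[
  A = \bigcup_{C \text{ large}} A_C, \qquad V = \sum_{C \text{ large}} |A_C|.
\]
The large clusters contribute at least $(1 - o(1)) V L \log T$ to the energy.

\begin{lemma}\label{L:pool}
  Suppose $L = o(T)$, $g = 1 - o(1)$, and $V \le 1 + z + o(1)$, where
  $0 \le z \le 1/2$. Then one cluster contains all but $(b^2 z^2 + o(1)) M$ rows.
\end{lemma}

\begin{proof}
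  We use Lemma \ref{L:data}(i) throughout. Since $p(A^c, A^c) = o(1)$, we have
  $|A| = 1 - o(1)$. Let the \emph{private part} of a large cluster consist of
  those of its cells that no other large cluster occupies. The private parts
  have total measure at least $2|A| - V \ge 1 - z - o(1)$.

  Divide the private parts into two groups, with unions $U$ and $W$. No row of a
  large cluster meets both, so $|U| |W| = o(1)$. If every private part had at
  most a third of the total measure, then some division would violate this. So
  one private part $U$ has more than a third, and dividing it from the rest
  gives $|U| \ge 1 - z - o(1)$. The rows of the other large clusters avoid $U$.
  Their number is at most $M p(U^c, U^c) \le (b^2 z^2 + o(1)) M$.
\end{proof}

\begin{prop}\label{P:pool}
  Suppose $c \le \la = o(\log(N + \log M))$. Suppose also that, for large $M$,
  the density of $P_0$ is at most $e^{z \la N}$, where $0 \le z \le 1/2$ is
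  fixed. Then one cluster contains all but $(b^2 z^2 + o(1)) M$ rows.
\end{prop}

\begin{proof}
  The hypotheses give $T/\log^2 T \le L = o(T)$. The partition with one cluster
  has prior probability at least $M^{-O(1)}$. Lemma \ref{L:one}, with $\nu$
  uniform, gives $R \ge \exp\{-(1 + z + o(1)) \la T\}$. By Lemma \ref{L:energy},
  $\cE \le (1 + z + o(1)) \la T$. In particular, $V \le 1 + z + o(1)$.

  By Lemma \ref{L:data}(ii), a small cluster with $n \ge N$ slots has energy at
  least
  \[
    \log M + (n/3) \log n \ge c n \log(N + \log M).
  \]
  To check the inequality, consider $n \le \sqrt{\log M}$ and
  $n > \sqrt{\log M}$ separately. It follows that $g = 1 - o(1)$, and Lemma
  \ref{L:pool} applies.
\end{proof}

\subsection{Many small clusters}\label{S:small}

Fix $h$ and $0 < \eta < 1$. Call a partition \emph{$\eta$-bad} if either some
union $B$ of its clusters has $\sum_{i \in B} H_i \ge \eta M$, or at least
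$\eta M$ rows lie in clusters whose size is outside
$[(1 - \eta) m_0, (1 + \eta) m_0]$.

\begin{prop}\label{P:small}
  Let $N$ be fixed and $T/\log^2 T \le L = o(M)$. For every sequence
  $\de_M \to 0$,
  \[
    Q(g \le \de_M \text{ and $\pi$ is $\eta$-bad}) \to 0.
  \]
\end{prop}

\begin{proof}
  By \eqref{RZ}, \eqref{treebound}, and Lemma \ref{L:energy}, we have
  $\cE \le (1 + o(1)) \Lambda M$. Thus $\#\pi = O(\Lambda M/\log M)$, and the
  clusters of size less than $(\log M)/K$ hold $o(M)$ rows. Each table in any
  other cluster contributes at least $(1 - o(1)) \log\log M$ to the energy. We
  may therefore restrict attention to configurations with
  \begin{equation}\label{fewtables}
    t(\si) \le (N - 1 + o(1)) M,
  \end{equation}
  and to data as in Section \ref{S:link}.

  Consider such a configuration, with $g \le \de_M$ and $\pi$ $\eta$-bad. Let
  $I$ be the set of rows in small clusters. A component of $\si$ in $I$, with
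  $m$ rows and $t$ tables, has $(N - 1) m - t + 1$ edges outside a spanning
  tree. By Lemma \ref{L:data}(ii), this is at most $\gamma N m + 1$. By Lemma
  \ref{L:data}(iii), the total number of these edges is at most
  $\gamma N M + 2M/K \le 3M/K$. Let $D$ be the set of rows that contain them,
  and let $J = I \setminus D$.

  The restriction of $\si$ to $J$ is a forest. By \eqref{fewtables}, it has
  $o(M)$ components. Only $o(M)$ rows have been deleted, so the clusters that
  lost more than a fraction $\eta/4$ of their rows held $o(M)$ rows in all.
  Hence the restriction of $\pi$ to $J$ is $(\eta/2)$-bad.

  Enlarge $\de_M$ so that $\de_M M$ bounds both $M - \#J$ and the number of
  components. Let $F_J$ be the set of configurations on $J$ in which $\si$ is a
  forest with at most $\de_M M$ components and $\pi$ is $(\eta/2)$-bad. This set
  depends only on the data in $J$. Write $Z(F_J)$ for its total weight. Each
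  member of $F_J$ either has $\Psi(\pi) \ge cM$, or becomes an
  $(\eta/2)$-biased linking when its components are rooted. Lemmas
  \ref{L:upper}, \ref{L:bias}, and \ref{L:lower} give
  \begin{equation}\label{badforest}
    Z(F_J) \le e^{-cM + o(M)} \sum_{\phi \in \mathcal{L}} u(r(\phi))
      \le e^{-cM + o(M)} Z_J.
  \end{equation}

  It remains to restore the deleted rows. Fix sets $I$ and $D$ of the sizes
  above, and put $d = \#D$. Let $X_{I, D}$ be the total weight of the
  configurations on $I$ whose restriction to $J$ lies in $F_J$. Because the
  model is consistent under deletion of rows, summing $X_{I, D}$ over all
  possible data in $D$ gives $Z(F_J) (\ka)_{\#I}/(\ka)_{\#J}$. Therefore,
  \[
    E_Q[X_{I, D} \mid \text{data in } J]
      \le (b/L)^{Nd} (\ka + M)^d \, Z(F_J).
  \]
  There are $e^{o(M)}$ pairs $(I, D)$. By Markov's inequality, with probability
  tending to one, they all satisfy
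  $X_{I, D} \le e^{o(M)} (M/L^N)^d Z(F_J)$. Since $d \le 3M/K$, the bound
  \eqref{noties} gives $(M/L^N)^d \le e^{o(M)} Z_D$. By \eqref{badforest} and
  \eqref{supermult}, the configurations under consideration have total weight at
  most
  \[
    \sum_{I, D} Z_{I^c} X_{I, D}
      \le e^{-cM + o(M)} \sum_{I, D} Z_{I^c} Z_D Z_J
      \le e^{-cM + o(M)} Z.
  \]
  Their posterior probability therefore tends to zero.
\end{proof}

\subsection{Proofs of the main results}\label{S:proofs}

\begin{proof}[Proof of Theorem \ref{T:phases}]
  If $\theta = 0$, then Proposition \ref{P:pool} applies with every $z > 0$, and
  (a) follows from Lemma \ref{L:collapse}.

  Now suppose $\theta > 0$ and $L = o(M)$. Put $\theta_M = L/L_*$ and
  \[
    \Phi = \sup_{A'} \big(P_0((A')^N) - \theta |A'|\big),
  \]
  with $\Phi = 0$ if $\theta = \infty$. Approximate a Borel set $A'$ by a union
  of cells, and place all rows lying entirely in that union in one cluster. (If
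  $\theta = \infty$, take $A'$ empty.) Bound the weight of this cluster by Lemma
  \ref{L:one}, with $\nu$ uniform, and that of the remaining rows by
  \eqref{treebound}. Then \eqref{RZ} and Lemma \ref{L:energy} give
  \begin{equation}\label{energyup}
    \cE \le (1 - \Phi + o(1)) \Lambda M.
  \end{equation}
  The large clusters contribute at least $(1 - o(1)) \theta_M V \Lambda M$ to
  the energy. By Lemma \ref{L:data}(ii), the energy per row of a small cluster
  of size $m$ is at least
  \begin{equation}\label{perrow}
    \frac{\log M}{m} + (N - 1 - \gamma N) \log m \ge (1 - o(1)) \Lambda.
  \end{equation}
  Together with Lemma \ref{L:data}(i), this yields
  \begin{equation}\label{variational}
    g - \theta_M V \ge \Phi - o(1), \qquad g \le P_0(A^N) + o(1), \qquad
    |A| \le V.
  \end{equation}

  For (a), use $\Phi \ge 1 - \theta$ and
  $1 - P_0(A^N) \ge \theta_- (1 - |A|)$. Then \eqref{variational} gives
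  $(\theta_- - \theta)(1 - |A|) \le o(1)$. Hence $|A| \to 1$, and it follows
  that $g \to 1$ and $V \to 1$. Apply Lemmas \ref{L:pool} and \ref{L:collapse}.

  For (b), note that $\Phi > \max\{0, 1 - \theta\}$. By \eqref{variational}, $g$
  is bounded away from zero and $|A|$ is bounded away from one. Since
  $1 - P_0(A^N) \ge (1 - |A|)/b$, the fraction $g$ is also bounded away from
  one. Moreover, $g - \theta V \le \Phi + o(1)$, so \eqref{energyup} leaves the
  small clusters an energy of at most $(1 - g + o(1)) \Lambda M$. Thus the left
  side of \eqref{perrow} is $(1 + o(1)) \Lambda$ for all but $o(M)$ of their
  rows. This forces $m = (\log M)^{1 + o(1)}$.

  For (c), \eqref{variational} gives
  $\theta_M V \le g + o(1) \le \theta_+ V + o(1)$, so $g \to 0$. By Proposition
  \ref{P:small}, the probability that $\pi$ is $\eta$-bad tends to zero for
  every $\eta$ and $h$. This gives the cluster sizes. Since $\sum_i H_i = o(M)$,
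  it also gives the hypotheses of Lemma \ref{L:collapse}.

  If $\ol\mu = \vrho$ and $\theta = 1$, then
  $P_0(A^N) \le |A| - b^{-2} |A| (1 - |A|)$. By \eqref{variational},
  $|A| (1 - |A|) \to 0$, and both $g$ and $V$ equal $|A| + o(1)$. When $|A|$ is
  near one, we use Lemma \ref{L:pool}. When it is near zero, we use Proposition
  \ref{P:small}. In either case the hypotheses of Lemma \ref{L:collapse} hold.

  For (d), call a row \emph{isolated} if each of its slots is alone in its cell.
  All but $o(M)$ rows are isolated. Let $m_i$ be the size of the cluster of row
  $i$. By \eqref{noties}, \eqref{RZ}, and Lemma \ref{L:energy},
  \[
    \sum_{i \text{ isolated}} \Big(\frac{\log M}{m_i} + N \log m_i\Big)
      \le \cE \le (1 + o(1)) N M \log\log M.
  \]
  Every term on the left is at least $(1 - o(1)) N \log\log M$. As in (b),
  $m_i = (\log M)^{1 + o(1)}$ for all but $o(M)$ rows. By \eqref{weight}, the
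  posterior of $\pi$ is invariant under permutations of the isolated rows. The
  isolated rows in each cluster may therefore be regarded as a simple random
  sample. This gives
  \[
    E_Q \sum_{C \in \pi} \Big|\sum_{i \in C} H_i\Big|
      \le O\big(E_Q \sqrt{M \#\pi}\big) + o(M) = o(M),
  \]
  and Lemma \ref{L:collapse} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:iff}]
  Sufficiency is a case of Theorem \ref{T:tune}(a). For necessity, pass to a
  subsequence along which $\la \to \la_0 \in (0, \infty]$, and along which $L/M$
  and $L/L_*$ converge in $[0, \infty]$.

  If $L/M$ has a finite positive limit, use Theorem \ref{T:tune}(b). If
  $L/M \to \infty$, or if $L = o(M)$ and $\la_0 = \infty$, then the posterior
  collapses under $\vpi_\de$, by Theorem \ref{T:phases}.

  Suppose finally that $\la_0 < \infty$, and take the population $\vpi_\de$ with
  $\de$ small. Proposition \ref{P:pool} applies with $z = O(\de^2)$. So one
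  cluster contains all but a fraction $O(\de^4) + o(1)$ of the rows, and the
  average of $\chi$ over that cluster is $O(\de^4) + o(1)$. By \eqref{reading},
  \[
    \int \mu(\chi)^2 \, \vpi(d\mu) \le O(\de^4) + o(1),
  \]
  where the implied constant depends only on $N$ and $\la_0$. For small $\de$,
  this is less than the true value \eqref{truevar}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:long}]
  Part (a) is a case of Theorem \ref{T:tune}(a). Part (b) follows from
  Proposition \ref{P:pool} and Lemma \ref{L:collapse}, since the density of
  $P_0$ is at most $b^N$.

  For (c) and (d), let $\tau$ be the number of slots that repeat an earlier
  cell. Then $E_Q \tau \le b T^2/L$. By \eqref{ell}, the weight of a partition
  is $a^T \prod w(\#C)$ times a factor between 1 and $(1 + T/a)^\tau$. When
  $L/(T \log T) \to \infty$, this factor is $e^{o(T)}$.

  Consider the partitions with $k_m$ clusters of size $m$, for each $m$, and let
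  $k = \sum k_m$. The sum of $\prod w(\#C)$ over these partitions is
  \[
    M! \prod_m \frac1{k_m!} \bigg(\frac{\ka}{m (\ep)_{Nm}}\bigg)^{k_m}.
  \]
  We have $2^{-M} k! \le \prod k_m! \le k!$ and $e^{-M} M^k \le k! \le M^k$.
  Also,
  \[
    \log (\ep)_{Nm} = Nm \log m + Nm (\log N - 1) + O(\log Nm).
  \]
  Put $f(m) = (\log M)/(Nm) + \log m$. Since $N \to \infty$, the posterior
  probability of the counts $(k_m)$ is proportional to
  \[
    \exp\Big\{-N \sum_m m k_m f(m) + o(T)\Big\}.
  \]
  There are at most $2^M = e^{o(T)}$ possible counts. Compare each with the
  counts in which all clusters, except possibly one, have a size minimizing $f$.
  Writing $m_i$ for the size of the cluster of row $i$, we conclude that
  \begin{equation}\label{optsize}
    \frac1M \sum_i \big(f(m_i) - \min f\big) \to 0.
  \end{equation}

  If $s < \infty$, then for all but $o(M)$ rows, $m_i$ minimizes
  $s/m + \log m$. When $s < \log 4$, the only minimizer is 1. By
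  \eqref{reading}, most $\mu_i$ are then close to the true distributions of
  their rows, which proves (c).

  When $s > \log 4$, every minimizer is at least 2. For $L = \infty$, the
  partition is independent of the data under $Q$. By \eqref{reading}, the
  distribution of a cluster of size $m$ is close to the average of $m$
  independent samples from $\vpi_0$, and different clusters use different
  samples. The law of large numbers gives the stated limit. Whether or not the
  minimizer is unique, the variance of $\mu(h)$ under $\vpi$ is asymptotically
  at most half its variance under $\vpi_0$, which gives inconsistency. Finally,
  if $s = \infty$, then \eqref{optsize} gives $\#\pi = o(M)$. The independence
  of $\pi$ and the data then gives the other hypothesis of Lemma
  \ref{L:collapse}.
\end{proof}

\section{Examples}\label{S:examples}

\subsection{Two kinds of agents}

In the population $\vpi_\de$, half the agents tend to score high and half tend
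to score low. Given an agent's record $\xi_1, \ldots, \xi_N$, the true density
of that agent's next score is
\[
  1 + \de \tanh\bigg(\sum_{j = 1}^N \tanh^{-1}(\de \chi(\xi_j))\bigg) \chi(x).
\]
Now suppose the scores are recorded exactly and $N$ is fixed. By Theorem
\ref{T:phases}(d), the NDP forecast tends to the uniform distribution, although
the base measure is correct and the supply of agents is unlimited. If we instead
round the same data to $\lceil \sqrt M \, \rceil$ cells, then Theorem
\ref{T:iff} shows that the posterior recovers the law of a row.

The constant in Theorem \ref{T:long} can be seen directly. With exact data and
$\ka = \ep = 1$, merging two solitary agents multiplies the weight by
\[
  \frac{w(2)}{w(1)^2} = \binom{2N}{N}^{-1},
\]
whatever their records are. Each agent has $M - 1$ possible partners, and
$\binom{2N}{N} = 4^{N + o(N)}$. For $N = 5$, this binomial coefficient is 252.

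\subsection{Matching scores}

Suppose a player has one score, and consider a cluster that holds $n$ scores. By
\eqref{ell}, the predictive probability of the player's score is
$(1 + a)/(\ep + n)$ if it occurs once in the cluster, and $a/(\ep + n)$ if it
does not occur. One match is therefore worth a factor of $1 + L/\ep$.

This is the effect noticed in the leaderboard example of \cite{DS}, where
$\ep = 1$ and $L = 500$, although the cells there have unequal prior
probabilities. The thumbtack and review examples in \cite{DS} use $\ep = L$, for
which a match is worth a factor of 2. Our results are asymptotic and do not
assess those particular data sets. They do show that for fixed $N$, the choice
$\ep = L$ gives the widest range of precisions over which the NDP can be
consistent for all regular populations.

\end{document}
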